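# Robust and brittle statements under known local noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system that watches the world through imperfect recognizers will miss some facts, invent others, and sometimes attach a property to the wrong object. From such observations alone, can it find out how often a given statement is really true? Valiant proposed that a logic is robust when its statements can be tested empirically. We determine which statements can be so tested when the observations are corrupted and the distribution of true scenes is arbitrary.

The noise may be any known process of random edits that is local, in the sense that the edits failing to commute with any one edit have bounded total rate. It need not be independent across attributes, or reversible. The answer depends on one number, the largest rate β at which the noise changes the truth value of the statement. If β is bounded, the probability of the statement can be estimated to within ε from a number of scenes that is polynomial in 1/ε and independent of the size of the scenes and of the statement. If β is large, then exp(Ω(β^{1/4})) scenes are needed even for ε = 1/4. Together with the VC dimension, the same number characterizes agnostic learnability from boundedly many corrupted scenes, for classes that contain a constant function.

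As an application we consider noise that binds relations to the wrong objects. Among conjunctive expressions with no repeated relation symbol, those that can be evaluated from polynomially many such scenes are exactly those in which no quantified variable occurs twice. Independent quantification, which Valiant imposed in order to save computation, is here a statistical necessity.

*Keywords:* Robustness; PAC semantics; Binding problem; Attribute noise; Agnostic learning; Population recovery

## 1. Introduction

Valiant [22] introduced robust logics to avoid the brittleness of programmed knowledge. In such a logic a rule is a claim about an unknown distribution of scenes. It need not be taken on trust, since its accuracy can be measured against observations, one rule at a time. Rules that pass this test can then be chained with a guarantee of soundness.

If scenes are observed perfectly then every statement can be tested, simply by counting. The requirement has more content when they are not. A statement may depend on thousands of entries of a scene, and a constant fraction of these may be wrong in every observation. Its observed frequency can then be far from its true frequency. Knowing the error rates does not obviously help, since inverting the noise directly can amplify sampling error exponentially in the size of the scene.

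We ask for the largest language that remains testable. We allow arbitrary Boolean statements and arbitrary distributions of scenes. We make two assumptions about the noise. It is known, and it is local, meaning that a parameter that we call its *overlap* is bounded. The *flip rate* of a statement is the largest rate, over all scenes, at which the noise changes its truth value. Under these assumptions we establish the following.

(i) Every statement of bounded flip rate can be evaluated to within ε from poly(1/ε) corrupted scenes, whatever their size. One procedure serves for all such statements and uses the statement only as a black box (Theorem 2).

(ii) Every statement of large flip rate needs a number of scenes exponential in a power of that rate, even for constant accuracy and with unlimited computation (Theorem 3).

(iii) A class of hypotheses containing a constant can be learned agnostically from boundedly many corrupted scenes if and only if its VC dimension and its flip rate are both bounded (Theorem 4).

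(iv) Under errors of binding, each conjunctive expression needs either boundedly many or exp(Ω(n^{1/4})) scenes on n objects, and a syntactic test tells which (Theorem 5).

One consequence of (i) and (ii) is a gap. If a family of statements can be evaluated to within 1/4 from boundedly many scenes, then it can be evaluated to any accuracy at polynomial cost. This remains so if the noise is made stronger by any constant factor.

The reason behind (i) is a rigidity property of two-valued functions. The flip rate bounds the first derivative of the probability of a statement with respect to the amount of noise. Theorem 1 shows that, together with the overlap, it bounds every derivative, and well enough to make the probability analytic in a strip whose width does not depend on the size of the scenes. We can therefore add further noise to the observations and extrapolate back to none.

Earlier work, and the sources of the techniques that we use, are discussed in Section 4.

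## 2. Corrupted scenes

As in [22] there is a set $\mathcal A$ of $n$ *tokens* and a finite set of relations of arity at most $\alpha$. A *scene* gives a truth value to each relation on each tuple of tokens. We identify it with its set of true entries, which we call *facts*. Let $X$ be the set of scenes. Theorems 1–4 use only that $X$ is finite.

A *statement* is a function $f:X\to\{0,1\}$, such as a formula whose free variables have been bound to tokens. For a distribution $D$ on $X$ we write $D(f)$ for the probability that $f=1$.

An *edit* is a map $\varphi:X\to X$, written $\sigma\mapsto\sigma\varphi$. A *noise process* is a finite set of edits, each with a rate $r(\varphi)>0$. To *run the noise for time $t$* is to apply each edit at the arrival times in $[0,t]$ of an independent Poisson process of its rate. A *corrupted scene* is obtained by drawing a scene from $D$ and running the noise for time 1. The observer sees the result and is not told which edits occurred.

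**Definition.** Two edits *conflict* if they do not commute. The *overlap* $\kappa$ of the noise is the maximum, over edits $\varphi$, of the total rate of the edits that conflict with $\varphi$.

Three kinds of example show the scope of this definition.

*Omission.* Each edit deletes a fixed set of facts, such as a single fact, or all the facts about one token. These edits commute, so $\kappa=0$ however the sets intersect. If true and false entries are recorded as separate facts, this includes the independent obscuring of entries.

*Misrecognition.* Each edit reads and changes at most $k$ entries, and the edits involving any one entry have total rate at most $\lambda$. Then $\kappa\le k\lambda$. This covers spurious facts, the confusion of one predicate with another, and errors that spread from one entry to related ones.

*Misbinding.* A *column* is an argument place of a relation. For each column and each pair of tokens $\{a,b\}$ there is an edit, of rate $\lambda/n$, that exchanges $a$ and $b$ in that column throughout the scene. A red circle and a green square may thus be reported as a green circle and a red square, as happens in human perception [21]. Two such edits conflict only if they act on the same column and share one token. Hence $\kappa\le 2\lambda$, although one edit may alter many entries.

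**Definition.** An edit $\varphi$ is *pivotal* for $f$ at $\sigma$ if $f(\sigma\varphi)\ne f(\sigma)$. The *flip rate* of $f$ is
$$\beta(f)=\max_{\sigma\in X}\ \sum_{\varphi\text{ pivotal at }\sigma} r(\varphi).$$

The flip rate of any Boolean combination of $f_1,\dots,f_k$ is at most $\beta(f_1)+\dots+\beta(f_k)$.

**Definition.** $N(f,\varepsilon)$ is the least number of independent corrupted scenes from which some procedure estimates $D(f)$ to within $\varepsilon$, with probability at least $2/3$, for every $D$.

We shall use the following notation. A *word* $w=\varphi_1\cdots\varphi_d$ is a sequence of edits, applied from left to right. Its *weight* is $r(w)=\prod_i r(\varphi_i)$. For a set $I$ of positions, not necessarily consecutive, $w_I$ is the subword in those positions.

Functions $g:X\to\mathbb C$ carry the maximum norm, and operators on them the induced norm. Put
$$(T_\varphi g)(\sigma)=g(\sigma\varphi),\qquad \Delta_\varphi=T_\varphi-\mathrm{Id},\qquad L=\sum_\varphi r(\varphi)\Delta_\varphi .$$
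Then $(e^{tL}g)(\sigma)$ is the expected value of $g$ after the noise has run from $\sigma$ for time $t$. In particular $\|e^{tL}\|=1$ for $t\ge0$. In a product of operators it is the leftmost factor that acts first on the scene.

## 3. The robust statements

### 3.1. Smoothness

Throughout this subsection $f$ is a statement of flip rate $\beta$, and $\Lambda\ge\max(1,\beta+\kappa)$.

**Definition.** A word $w$ is *minimal at $\sigma$* if $f(\sigma w)\ne f(\sigma)$, while $f(\sigma w')=f(\sigma)$ for every proper subword $w'$.

The flip rate bounds the weight of the minimal words of length one. We first show that longer ones are controlled also.

**Fact 3.1.** *For every $\sigma$ and $j\ge1$, the words of length $j$ that are minimal at $\sigma$ have total weight at most $j!\,e^{j+1}\Lambda^j$.*

**Proof.** Run the noise for time $\theta=1/\Lambda$. If $\rho$ is the sum of all the rates, then the word of edits that occur equals $u$ with probability
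$$p(u)=e^{-\rho\theta}\,\theta^{|u|}\,r(u)/|u|!.$$

We *prune* a word by visiting its letters from right to left. The current letter is deleted if doing so does not change the value of $f$ on the scene that the current word produces from $\sigma$.

Fix a minimal word $w$ of length $j$. Let $\tau_0=\sigma w$, and for $1\le i\le j$ let $\tau_i$ be the scene produced from $\sigma$ by $w$ without its $i$th letter. Then $f(\tau_i)\ne f(\tau_0)$ for $i\ge1$. Call a word $u$ *harmless for $w$* if

(a) every letter of $u$ commutes with every letter of $w$, and

(b) $f(\tau_iu')=f(\tau_i)$ for every prefix $u'$ of $u$ and every $0\le i\le j$.

The empty word is harmless. After any harmless word, the edits that would violate (a) or (b) have total rate at most $j\kappa+(j+1)\beta\le(j+1)\Lambda$. Hence
$$\sum_{u\text{ harmless for }w}p(u)\ \ge\ e^{-(j+1)}. \tag{3.1}$$

Now interleave $w$ with a harmless $u$ in any way. We claim that pruning deletes exactly the letters that came from $u$. Suppose that this has been so up to some stage. The current word is then an interleaving of $w$ with a prefix $u'$ of $u$. By (a) it produces $\tau_0u'$, on which $f$ equals $f(\tau_0)$. If the current letter came from $u$ then it is the last letter of $u'$, and by (b) it is deleted. If it is the $i$th letter of $w$ then deleting it would produce $\tau_iu'$, on which $f$ equals $f(\tau_i)$, and so it is kept. This proves the claim.

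The interleaved word therefore determines $w$, $u$ and the way in which they were interleaved. For given $w$ and $u$ there are $\binom{j+|u|}{j}$ interleavings, and their probabilities sum to $p(u)\,\theta^jr(w)/j!$. Summing over all such pairs and using (3.1), we get
$$1\ \ge\ e^{-(j+1)}\,\frac{\theta^j}{j!}\sum_w r(w).\qquad\square$$

**Theorem 1.** *For every $d\ge0$,*
$$\|L^df\|\le d!\,(32\Lambda)^d .$$
*Consequently $\|e^{\zeta L}f\|\le2$ for every complex $\zeta$ within distance $1/(64\Lambda)$ of the half-line $[0,\infty)$.*

**Proof.** For $w=\varphi_1\cdots\varphi_d$ put $\Delta_w=\Delta_{\varphi_1}\cdots\Delta_{\varphi_d}$, so that
$$\Delta_wf(\sigma)=\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}f(\sigma w_I),\qquad L^d=\sum_{|w|=d}r(w)\Delta_w .$$
It suffices to show that
$$\mu_d:=\frac1{d!}\max_\sigma\sum_{|w|=d}r(w)\,|\Delta_wf(\sigma)|\ \le\ (32\Lambda)^d .$$

The *conflict graph* of a word joins two positions if their letters conflict. Call a word *rooted at $\sigma$* if it has a set of positions that carries a word minimal at $\sigma$ and meets every component of the conflict graph. We first bound the total weight of the rooted words of length $k$.

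Such a word has a spanning forest whose roots are the $j\ge 1$ positions of the minimal word. There are $\binom kj$ choices for the roots, and at most $k^{k-j}$ choices of a parent for each other position. Given the forest, sum over the letters from the leaves towards the roots. Each position other than a root contributes a factor of at most $\kappa\le\Lambda$, and Fact 3.1 accounts for the roots. The total weight is therefore at most
$$\sum_{j=1}^k\binom kj\,j!\,e^{j+1}\Lambda^j(k\Lambda)^{k-j}
\ \le\ k!\,\Lambda^ke^{k+1}\sum_{i\ge0}\frac{(k/e)^i}{i!}\ \le\ 3\,k!\,(4\Lambda)^k, \tag{3.2}$$
since $e^{1+1/e}<4$.

Now let $d\ge1$ and suppose that $\Delta_wf(\sigma)\ne0$. The values $f(\sigma w_I)$ are not all equal, so some set of positions carries a word minimal at $\sigma$. Let $K$ be the union of the components of the conflict graph that meet this set. Let $u=w_K$, and let $v$ be the subword in the remaining positions. Then $u$ is rooted at $\sigma$, and its letters commute with those of $v$. Hence $\Delta_w=\Delta_u\Delta_v$, and
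$$|\Delta_wf(\sigma)|\le\sum_{I}|\Delta_vf(\sigma u_I)|,$$
where $I$ ranges over the $2^{|K|}$ sets of positions of $u$.

The triple $(K,u,v)$ determines $w$. We sum first over all $v$, then over $I$, then over rooted $u$ by (3.2), and finally over $K$. This gives
$$d!\,\mu_d\le\sum_{k=1}^d\binom dk\cdot3\,k!\,(4\Lambda)^k\cdot2^k\cdot(d-k)!\,\mu_{d-k},$$
that is, $\mu_d\le3\sum_{k=1}^d(8\Lambda)^k\mu_{d-k}$. Since $\mu_0\le1$ and $3\sum_{k\ge1}4^{-k}=1$, induction yields $\mu_d\le(32\Lambda)^d$.

Finally let $\zeta=t+\eta$ with $t\ge0$ and $|\eta|\le1/(64\Lambda)$. Then
$$\|e^{\zeta L}f\|\le\|e^{\eta L}f\|\le\sum_{d\ge0}(32\Lambda|\eta|)^d\le2.\qquad\square$$

### 3.2. Evaluation

Define
$$G_f(t)=\sum_\sigma D(\sigma)\,(e^{tL}f)(\sigma).$$
We want $G_f(0)=D(f)$. The observations give us access to $G_f(1)$. By running the noise further ourselves we have access to $G_f(t)$ for every $t\ge1$.

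**Fact 3.2.** *For every $\Lambda\ge1$ and $0<\gamma<1$ there are explicit times $t_1,\dots,t_m\in[1,2]$ and nonzero real coefficients $c_1,\dots,c_m$ with*
$$W:=\sum_i|c_i|\le22\,(2/\gamma)^{7\exp(128\Lambda)}$$
*such that, for every $D$ and every $f$ with $\beta(f)+\kappa\le\Lambda$,*
$$\Big|D(f)-\sum_ic_iG_f(t_i)\Big|\le\gamma .$$

**Proof.** Put $a=128\Lambda$, $p=e^{-a}$ and $\zeta(z)=-a^{-1}\log(1-z)$. If $|z|<1$ then $\operatorname{Re}\zeta(z)>-(\ln2)/a$ and $|\operatorname{Im}\zeta(z)|<\pi/(2a)$. So $\zeta(z)$ is within $2/a$ of $[0,\infty)$. By Theorem 1 the function $H(z)=G_f(\zeta(z))$ is analytic in the unit disc and bounded there by 2.

Let $m=\lceil(2/p)\ln(2/\gamma)\rceil$, and for $1\le i\le m$ let
$$z_i=1-p+\frac{ip}{2m},\qquad t_i=\zeta(z_i).$$
Since $p/2\le1-z_i<p$ we have $t_i\in[1,2]$. Define
$$B(z)=\prod_{i=1}^m\frac{z-z_i}{1-z_iz},\qquad c_i=-\frac{B(0)}{z_iB'(z_i)} .$$
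The residues of $H(z)B(0)/(zB(z))$ in the disc sum to $H(0)-\sum_ic_iH(z_i)$. We integrate over circles whose radii tend to 1, on which $|B|$ tends uniformly to 1. This gives
$$\Big|H(0)-\sum_ic_iH(z_i)\Big|\le2|B(0)|\le2(1-p/2)^m\le\gamma .$$

It remains to bound the coefficients. We have $|z_i-z_j|=|i-j|\,p/(2m)$ and $1-z_iz_j\le2p$. Hence
$$|B'(z_i)|\ge\frac{(i-1)!\,(m-i)!}{(4m)^{m-1}} .$$
Since $|B(0)/z_i|\le1$, it follows that $W\le(8m)^{m-1}/(m-1)!\le(8e)^m\le22^m$. The stated bound follows from $2\ln22<7$. $\square$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Suppose that the noise process is known, that $\Lambda\ge\max(1,\beta(f)+\kappa)$, and that $0<\varepsilon,\delta\le1/2$. Then for every $D$ the probability $D(f)$ can be estimated to within $\varepsilon$, with confidence $1-\delta$, from*
$$(1/\varepsilon)^{\exp(C\Lambda)}\log(1/\delta)$$
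*corrupted scenes. For each scene the procedure simulates the noise for at most one unit of time and evaluates $f$ once.*

**Proof.** Apply Fact 3.2 with $\gamma=\varepsilon/2$. Given a corrupted scene, choose $i$ with probability $|c_i|/W$. Run the noise for a further time $t_i-1$ to obtain a scene $\tau$, and record $W\operatorname{sgn}(c_i)f(\tau)$. The recorded number lies in $[-W,W]$ and has mean $\sum_ic_iG_f(t_i)$. By Hoeffding's inequality, the average of $O(W^2\varepsilon^{-2}\log(1/\delta))$ such numbers is within $\varepsilon/2$ of this mean with probability at least $1-\delta$. $\square$

For fixed $\Lambda$ the procedure takes polynomial time whenever $f$ can be evaluated, and the noise simulated, in polynomial time.

### 3.3. Brittleness

We turn to the converse. Let $\beta=\beta(f)>0$, let $\sigma$ be a scene at which this rate is attained, and let $P$ be the set of edits pivotal at $\sigma$. Put
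$$A=\beta^{-1}\sum_{\varphi\in P}r(\varphi)T_\varphi,\qquad M=A-\mathrm{Id}.$$
The operator $A$ applies one random edit from the fixed set $P$. A single such edit is certain to change the value of $f$ at $\sigma$. But the noise itself applies about $\beta$ edits from $P$, and a few extra ones should be hard to notice. The difficulty is that the extra edits come first and need not commute with the noise.

**Fact 3.3.** *If $\theta>0$ and $\kappa\theta\le1/4$ then, for every integer $m\ge0$ and every $V>0$,*
$$\|M^me^{\theta L}\|\le\frac{m!}{V^m}\exp\Big(\frac{V^2}{2\beta\theta}+4V\kappa\theta\Big).$$

**Proof.** Let $M_0=M$ and $M_{k+1}=M_kL-LM_k$, so that
$$e^{-tL}Me^{tL}=\sum_{k\ge0}t^kM_k/k!.$$
For $k\ge1$ the operator $M_k$ is a sum of nested commutators of $T_{\varphi_0},\dots,T_{\varphi_k}$, with $\varphi_0\in P$ and with coefficients $\beta^{-1}r(\varphi_0\cdots\varphi_k)$. Each commutator has norm at most $2^k$. It vanishes unless every $\varphi_i$ with $i\ge1$ conflicts with one of its $i$ predecessors, and such edits have total rate at most $i\kappa$. Hence $\|M_k\|\le k!\,(2\kappa)^k$, and
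$$\|e^{-tL}Me^{tL}-M\|\le4\kappa\theta\qquad(0\le t\le\theta). \tag{3.3}$$

Fix a complex $v$ with $|v|=V$, and let $U(t)=e^{(t/\theta)vM}e^{tL}$. Differentiation gives $U'(t)=U(t)(L^*+E(t))$, where
$$L^*=L+\frac v\theta M,\qquad E(t)=\frac v\theta\big(e^{-tL}Me^{tL}-M\big).$$
By (3.3) we have $\|E(t)\|\le4V\kappa$.

The operator $L^*$ is $L$ with the rates of the edits in $P$ multiplied by $1+\xi$, where $\xi=v/(\beta\theta)$. Write $r^*(\varphi)$ for the resulting complex rates. For small $h>0$,
$$\|\mathrm{Id}+hL^*\|\le\Big|1-h\sum_\varphi r^*(\varphi)\Big|+h\sum_\varphi|r^*(\varphi)|
=1+h\beta\big(|1+\xi|-\operatorname{Re}(1+\xi)\big)+O(h^2).$$
Also $|1+\xi|\le(1+|1+\xi|^2)/2=\operatorname{Re}(1+\xi)+|\xi|^2/2$. Therefore
$$\|U(t+h)\|\le\|U(t)\|\big(1+h(\beta|\xi|^2/2+4V\kappa)\big)+O(h^2).$$
Since $U(0)=\mathrm{Id}$, it follows that
$$\|e^{vM}e^{\theta L}\|=\|U(\theta)\|\le\exp\Big(\frac{V^2}{2\beta\theta}+4V\kappa\theta\Big).$$
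The $m$th derivative of $v\mapsto e^{vM}e^{\theta L}$ at zero is $M^me^{\theta L}$. Cauchy's estimate completes the proof. $\square$

We next choose how many extra edits to make. The construction is of a familiar kind [3,20].

**Fact 3.4.** *For every $m\ge2$ there are distributions $\nu_0,\nu_1$ on $\{0,1,\dots,100m^2\}$ that give the same mean to every polynomial of degree less than $m$, and that satisfy $\nu_0(0)\ge0.96$ and $\nu_1(1)\ge0.96$.*

**Proof.** Let $k=m-1$ and $Y=\{0,1\}\cup\{100i^2:1\le i\le k\}$. For $y\in Y$ let $\psi(y)$ be proportional to $1/\prod_{y'\in Y\setminus\{y\}}(y-y')$, scaled so that $\psi(0)=1$. These are the coefficients of a divided difference of order $m$, and so they annihilate all polynomials of lower degree.

The product of $|i^2-l^2|$ over $1\le l\le k$, $l\ne i$, is $(k-i)!\,(k+i)!/(2i^2)$. Hence
$$|\psi(100i^2)|=\frac{2}{100i^2-1}\cdot\frac{k!^2}{(k-i)!\,(k+i)!}\le\frac2{99i^2}.$$
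These terms sum to less than $0.04$. Since $\sum_y\psi(y)=0$, the value $\psi(1)$ is negative, and the positive and negative parts of $\psi$ have the same mass, which is at least 1. Take $\nu_0$ and $\nu_1$ to be these two parts, normalized. $\square$

**Theorem 3.** *There is an absolute constant $C'$ such that the following holds. If $m\ge2$ is an integer and*
$$\beta(f)\ge C'm^3(1+\kappa m), \tag{3.4}$$
*then there are distributions $D_0,D_1$ with $D_0(f)\le0.04$ and $D_1(f)\ge0.96$ whose corrupted versions are within $e^{-m}$ in total variation. Hence $N(f,1/4)\ge e^m/3$.*

**Proof.** By complementing $f$ if necessary, assume that $f(\sigma)=0$. To sample $D_b$, draw $y$ from $\nu_b$ and apply to $\sigma$ a sequence of $y$ independent random edits from $P$, each chosen with probability proportional to its rate. The value of $f$ is 0 if $y=0$ and is 1 if $y=1$. This gives the bounds on $D_0(f)$ and $D_1(f)$.

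Let $J=100m^2$ and $\Psi(z)=\sum_y(\nu_0(y)-\nu_1(y))z^y$. We use the identity
$$z^y=\sum_{l<m}\binom yl(z-1)^l+(z-1)^m\sum_{i=0}^{y-m}\binom{y-1-i}{m-1}z^i .$$
The first sum is a polynomial in $y$ of degree less than $m$. The coefficients in the second are nonnegative and add up to $\binom ym$. By Fact 3.4, therefore, $\Psi(z)=(z-1)^mQ(z)$, where the absolute values of the coefficients of $Q$ sum to at most $2J^m/m!$. Since $\|A\|=1$, this also bounds $\|Q(A)\|$.

For any $g$ with $\|g\|\le1$, the means of $g$ under the two corrupted distributions differ by $(\Psi(A)e^Lg)(\sigma)$. For $0<\theta\le1$ we have
$$\Psi(A)e^L=Q(A)\cdot M^me^{\theta L}\cdot e^{(1-\theta)L}.$$
So if $\kappa\theta\le1/4$, Fact 3.3 bounds the total variation distance by
$$\Big(\frac JV\Big)^m\exp\Big(\frac{V^2}{2\beta\theta}+4V\kappa\theta\Big).$$

Take $V=e^3J$ and $\theta=\min(1,m/(4V\kappa))$, with $\theta=1$ if $\kappa=0$. Then $\kappa\theta\le1/4$ and $4V\kappa\theta\le m$. Since $1/\theta\le1+4V\kappa/m$, condition (3.4) gives $V^2/(2\beta\theta)\le m$ when $C'$ is large enough. The distance is then at most $e^{-3m+2m}=e^{-m}$.

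An estimate to within $1/4$ distinguishes $D_0$ from $D_1$. If it succeeds with probability $2/3$ from $N$ scenes, then $Ne^{-m}\ge1/3$. $\square$

Thus, once $\beta/(1+\kappa)$ exceeds an absolute constant,
$$N(f,1/4)\ge\exp\big(\Omega\big((\beta/(1+\kappa))^{1/4}\big)\big).$$
When the edits commute, the exponent $1/4$ improves to $1/3$. Theorems 2 and 3 together give the characterization.

**Corollary.** *Consider any family of statements, each with its own set of scenes and known noise process, and suppose that the overlaps are bounded. The following are equivalent.*

(a) *The flip rates $\beta(f)$ are bounded.*

(b) *The numbers $N(f,1/4)$ are bounded.*

(c) *There is a constant $c$ such that $N(f,\varepsilon)\le\varepsilon^{-c}$ for every $f$ in the family and every $\varepsilon\le1/2$.*

Condition (a) is unaffected when all rates are multiplied by a positive constant. The same is therefore true of (b) and (c).

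### 3.4. Learnability and deduction

Let $g$ be a statement to be predicted, such as the right-hand side of a rule, and let $\mathcal H$ be a class of statements. The *error* of $h$ is $\Pr_D[h\ne g]$, measured on true scenes. To *learn $\mathcal H$ agnostically to within $\varepsilon$* is to find a hypothesis whose error exceeds the least error in $\mathcal H$ by at most $\varepsilon$.

**Theorem 4.** *Let $\mathcal H$ have VC dimension $d$, and let the noise process be known.*

(a) *Suppose that $g$ and all members of $\mathcal H$ have flip rate at most $\beta$. Let $\Lambda=\max(1,2\beta+\kappa)$ and $0<\varepsilon,\delta\le1/2$. Then $\mathcal H$ can be learned agnostically to within $\varepsilon$, with confidence $1-\delta$ and with a hypothesis from $\mathcal H$, using*
$$(1/\varepsilon)^{\exp(O(\Lambda))}\,\big(d+\log(1/\delta)\big)$$
*corrupted scenes and one call to a procedure that minimizes empirical error over $\mathcal H$.*

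(b) *Suppose that $g$ is a separate label bit that the edits and hypotheses neither read nor change. Suppose also that $\mathcal H$ contains a constant and a statement that satisfies (3.4) for an integer $m\ge2$. Then learning $\mathcal H$ agnostically to within $1/5$, with confidence $2/3$ for every distribution, requires $\max(e^m/3,\Omega(d))$ corrupted scenes. This holds even if the output need not belong to $\mathcal H$.*

**Proof.** (a) Apply Fact 3.2 with $\gamma=\varepsilon/4$. From each corrupted scene produce $i$ and $\tau$ as in Theorem 2. Label $\tau$ with $g(\tau)$ if $c_i>0$, and with $1-g(\tau)$ if $c_i<0$. On these labelled examples a hypothesis $h$ errs with probability
$$\frac1W\sum_{i:\,c_i<0}|c_i|+\frac1W\sum_ic_i\,G_{h\oplus g}(t_i).$$
The first term does not depend on $h$. Since $\beta(h\oplus g)\le2\beta$, the sum in the second is within $\varepsilon/4$ of the true error of $h$. So a member of $\mathcal H$ that is optimal to within $\varepsilon/(2W)$ on the new examples is optimal to within $\varepsilon$ on $D$. By the standard uniform convergence bound [1], empirical minimization finds one from $O(W^2\varepsilon^{-2}(d+\log(1/\delta)))$ examples.

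(b) Take $D_0,D_1$ from Theorem 3, applied to the given member of $\mathcal H$. Let the label $b$ be a fair coin. In the first world the rest of the scene is drawn from $D_b$, and in the second from $D_{1-b}$. Corrupted examples from the two worlds are within $e^{-m}$ in total variation.

The errors of any hypothesis in the two worlds sum to 1. Success in the first world requires error at most $0.04+0.2$ there. Success in the second requires error at most $0.5+0.2$ there, since $\mathcal H$ contains a constant. No hypothesis does both. A learner therefore distinguishes the worlds, and needs at least $e^m/3$ examples.

The bound $\Omega(d)$ is the usual one for uncorrupted examples, obtained by labelling a shattered set at random. It applies here because a learner with uncorrupted examples could simulate the noise. $\square$

Part (a) supplies the premises that deduction needs. Let $S$ be a set of rules in the syntax of [22], with total preconditions, whose connectives are unknown. Suppose that for each rule some Boolean function of at most $k$ of its $\ell$ listed expressions makes it hold under all bindings with probability 1. Suppose also that $k$, $\alpha$, $\kappa$, and the flip rates of the expressions and right-hand sides, are bounded by constants.

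For each rule adjoin to the scene a uniformly random binding, which the noise ignores. Apply Theorem 4(a) with accuracy $\varepsilon/(|S|n^\alpha)$ and confidence $1-\delta/|S|$. There are $O(\ell^k)$ hypotheses, so the number of scenes is polynomial in $n$, $|S|$ and $1/\varepsilon$, and logarithmic in $\ell$. The minimization can be done by enumeration.

By the union bound, with confidence $1-\delta$, all the learned rules hold under all bindings on all but an $\varepsilon$ fraction of true scenes. On those scenes the deduction algorithms of [22] draw only correct conclusions, whichever entries are obscured. The rules may be recursive, and no uncorrupted scene is used in learning them.

### 3.5. Independent quantification and the binding problem

Valiant requires that the expressions in a rule be quantified independently, so that no two of them share a quantified variable. His reason is the cost of enumerating bindings. We show that under misbinding noise nearly the same restriction is forced on any learner.

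A *conjunctive expression* is a conjunction of relational atoms in which some variables are existentially quantified. We take its free variables to be bound to distinct tokens. It is *irredundant* if no atom can be dropped without changing its meaning. Every conjunctive expression is equivalent to an irredundant one. We assume that different quantifiers bind differently named variables, and that every variable occurs in some atom.

**Theorem 5.** *Consider misbinding noise with a fixed parameter $\lambda>0$.*

(a) *Let $f$ be given by a first-order formula without equality in which each quantified variable occurs in only one column. Let $s$ be the number of pairs $(x,c)$ such that the free variable $x$ occurs in column $c$. Then $\beta(f)\le s\lambda$. Hence $N(f,\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ that does not depend on $n$.*

(b) *Let $f$ be given by a fixed irredundant conjunctive expression in which some quantified variable occurs in two different columns. Then $\beta(f)=\Omega(n)$, and $N(f,1/4)\ge\exp(\Omega(n^{1/4}))$.*

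**Proof.** (a) Consider an exchange of $a$ and $b$ in column $c$, where neither token is the value of a free variable that occurs in $c$. Given an assignment to the quantified variables, apply the same exchange to the values of those that occur in $c$. Each atom then has the same truth value in the edited scene under the new assignment as it had in the original scene under the old one. The exchange permutes the range of each quantifier, so by induction on the formula $f$ is unchanged. All other edits have total rate at most $s(n-1)\lambda/n$. Theorem 2 now applies.

(b) An *endomorphism* of the expression is a map of its variables that fixes the free ones and takes atoms to atoms. Every endomorphism of an irredundant expression is a permutation [5]. Otherwise its image would be a proper subset of the atoms and equivalent to the whole.

Let there be $v$ variables, and let the quantified variable $y$ occur in column $c$ and in some other column. Give each variable other than $y$ a token of its own, respecting the binding. Choose disjoint sets $Y_1,Y_2$, each of $q=\lfloor(n-v)/2\rfloor$ further tokens. Let $\sigma$ consist of all facts obtained from the atoms by replacing

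- each variable other than $y$ by its token,
- an occurrence of $y$ in column $c$ by any token of $Y_1$, and
- every other occurrence of $y$ by any token of $Y_2$.

Let $\pi$ send each of these tokens back to its variable. It takes the facts of $\sigma$ to atoms.

We claim that $f(\sigma)=0$. If an assignment $\eta$ satisfied the expression then $h=\pi\circ\eta$ would be an endomorphism, and hence a permutation. Its inverse is one of its powers, so $\eta\circ h^{-1}$ would also satisfy the expression. This assignment sends $y$ into $Y_1\cup Y_2$. But tokens of $Y_1$ occur only in column $c$, and tokens of $Y_2$ never occur there. This contradicts the choice of $y$.

On the other hand, after any $a\in Y_1$ and $b\in Y_2$ are exchanged in column $c$, the expression is satisfied with $y=b$. Hence $\beta(f)\ge q^2\lambda/n=\Omega(n)$. Since $\kappa\le2\lambda$, Theorem 3 applies. $\square$

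A conjunctive expression with no repeated relation symbol is irredundant, and each of its columns holds just one occurrence of a variable. It can therefore be evaluated from polynomially many misbound scenes exactly when no quantified variable occurs twice. In that case it is a conjunction of independently quantified expressions.

The family example of [22] shows the effect. The accuracy of the single definition
$$\mathit{grandfather}(x,y)\equiv\exists z\,\big(\mathit{father}(x,z)\wedge\mathit{parent}(z,y)\big)$$
cannot be estimated to within $1/4$ from fewer than $\exp(\Omega(n^{1/4}))$ scenes. To see this, split the tokens into halves $Y_1,Y_2$. Take the scene in which *father* is $\mathcal A\times Y_1$, *parent* is $Y_2\times\mathcal A$, and *grandfather* is empty. The pivotal edits have total rate $\Omega(n)$.

These edits alter only the two sets $Y_1$ and $Y_2$. So on every scene used in Theorem 3 the definition has the same truth value under all bindings. Permuting the tokens at random then gives the same lower bound for the symmetric distributions of [22].

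Valiant replaces the definition by two rules, joined by a ternary relation that records $z$. By Theorem 5(a), when that relation is part of the scene, the accuracy of each of the two rules can be estimated from a number of scenes independent of $n$.

### 3.6. Omissions, and the sharpness of the bounds

Suppose now that each fact is omitted at a fixed rate $\lambda$. Then $\beta(f)/\lambda$ is the largest number of facts in a scene whose individual removal changes $f$. Dependence on the absence of facts costs nothing.

For example, consider a decision list whose tests are conjunctive expressions with at most $k$ atoms. Removing a fact outside one witness for the first successful test changes nothing, and neither does any removal when no test succeeds. So the flip rate is at most $k\lambda$, however many exceptions the list contains. In contrast, the statement that $a$ reaches $b$ along a chain of *parent* facts has flip rate $(n-1)\lambda$, and needs $\exp(\Omega(n^{1/3}))$ scenes.

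The bounds of Theorems 2 and 3 are far apart for large $\beta$. For commuting edits this is unavoidable, because each has the right form for some statement.

*The upper bound.* The disjunction of $n$ facts has flip rate $\lambda$ under omission. De, O'Donnell and Servedio [7, Theorem 1.2] consider coordinates that are each retained with probability $\nu$, where $\sqrt{16\ln(1/\varepsilon)/n}\le\nu\le1/160$ and $\varepsilon$ is small. They show that estimating the probability of the all-zero string takes $(1/\varepsilon)^{\Omega(1/\nu)}$ samples, even when the erasures are marked. Here $\nu=e^{-\lambda}$, so the exponent in Theorem 2 must grow exponentially with $\Lambda$.

*The lower bound.* If each entry is instead complemented at a constant rate, the same disjunction has flip rate $\Theta(n)$, and $\kappa=0$. For fixed accuracy $\exp(O(n^{1/3}))$ samples suffice [7,18]. So the exponent $1/3$ for commuting edits cannot be raised.

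*The overlap.* Theorem 2 fails if no restriction is placed on the noise. Let the scenes be triples $(b,o,j)$, with bits $b,o$ and a counter $0\le j\le n$, and let $f=b$. There are two edits, both inactive when $j=n$. The first, of rate $2\ln2$, sets $b=1-o$. The second, of rate $2n$, increments $j$ and sets $o=0$ when $j$ reaches $n$. Then $\beta(f)=2\ln2$.

Start from $(0,0,0)$ or from $(1,1,0)$. As $n$ grows, the time at which the counter stops converges to $1/2$, and the probability that $b$ has been changed also converges to $1/2$. So the distance between the two corrupted distributions tends to zero.

## 4. Related work

*PAC semantics with partial information.* Michael [15], Juba [13], Belle and Juba [2], and Ge and Juba [10] study learning and reasoning when entries are hidden but those shown are correct. They allow general masking processes that need not be known. Their guarantees rely on premises, or violations of them, being witnessed in the examples. Ge and Juba leave corrupted observations for future work. Juba [14] points out that, even under independent masking, recovering the probability of a formula appears to need an exponentially large inclusion–exclusion. We assume more knowledge of the noise, and in return allow false observations and recover the probability itself.

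*Population recovery.* This problem, introduced by Dvir et al. [9], is the closest antecedent of Theorems 2 and 3. Its core is to estimate the probability of one given string under independent erasures or bit flips. Moitra and Saks [16] gave a polynomial algorithm for every fixed erasure rate. Polyanskiy, Suresh and Wu [18] and De, O'Donnell and Servedio [7] used complex analysis to obtain sharp bounds, which are independent of $n$ for erasures and exponential in $n^{1/3}$ for flips. For that one statement their exponents are more precise than ours. Our results extend the qualitative distinction to all statements and all noise of bounded overlap, and identify the flip rate as its cause.

*Attribute noise.* Goldman and Sloan [11] and Decatur and Gennaro [8] give learning algorithms for particular classes under independent attribute noise or deletion. Bshouty, Jackson and Tamon [4] give general bounds under the uniform distribution. We know of no published characterization for arbitrary distributions that covers correlated or noncommuting errors.

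*Techniques.* Adding noise and extrapolating back is the simulation-extrapolation method of Cook and Stefanski [6]. Our contribution to it is the guarantee supplied by Theorem 1. Gopalan et al. [12] showed that the ordinary maximum sensitivity of a function on the Boolean cube controls the higher moments of its Fourier distribution, a result in the same spirit as that theorem. The pruning in Fact 3.1 resembles the random-order argument of Paturi, Pudlák and Zane [17]. The counting of forests is standard in cluster expansions, and the commutator series in Fact 3.3 is standard for spin systems [19]. Fact 3.4 is a variant of constructions of Borwein, Erdélyi and Kós [3] and of Špalek [20]. Polynomials with a zero of high order at 1 are also used for the lower bounds in [7].

## 5. Conclusion

For known noise of bounded overlap, the statements that can be evaluated from boundedly many observations are those of bounded flip rate. They are closed under Boolean connectives of bounded arity. Classes of them with bounded VC dimension can be learned agnostically, and accurate rules so learned can be chained soundly. Under errors of binding the boundary, for conjunctive expressions without repeated relation symbols, falls at independent quantification.

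Several questions remain. We do not know whether the exponent $1/4$ for noncommuting edits can be raised to $1/3$. We have not optimized the constants in Theorem 2, and they are too large for practical use. The flip rate is a maximum over all scenes, and a version that charges only for the scenes likely under $D$ would apply more widely. Finally, we have taken the noise process as given, and it would be useful to know how much of it a system can learn from the corrupted scenes themselves.
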